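# Point Sampling on the Sphere Achieves Capacity for Random Sparse Signals with Unit-Modulus Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how few point samples on the sphere and the rotation group allow efficient recovery of a typical sparse band-limited function. The function has $N$ independent coefficients with uniform phases, of which $s$ are nonzero on average, and $1\ll s\ll N$. Recovery means a small relative $\ell_2$-error with high probability. For nonzero coefficients of modulus one and Gaussian noise at a fixed signal-to-noise ratio $\Gamma$, every non-adaptive pattern needs asymptotically $s\log(N/s)/\log(1+\Gamma)$ samples. We construct a random pattern on the sphere that attains this bound, including its constant, with a thresholding decoder whose cost is linear in the size of the sensing matrix. The elevation density of the pattern solves an integral equation of Abel type. On the rotation group we come within a factor $\pi^2/2$ of the bound. Without noise, on both domains and for any fixed, known amplitude law with finite second moment, $\beta s\log(N/s)$ samples suffice for every $\beta>0$. In the very sparse limit, point samples thus surpass the phase transition of basis pursuit with Gaussian matrices by an arbitrarily large factor.

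## 1 Introduction

When a function on the sphere $\mathbb S^2$ or the rotation group $\mathrm{SO}(3)$ is measured by point samples, the designer has little control over the sensing matrix. Its entries are values of spherical harmonics or Wigner D-functions, and only the points can be chosen. It is natural to regard this as a handicap, and to be satisfied with a pattern that performs like an unstructured random matrix.

Bangun, Behboodi and Mathar [1] studied this design problem. They proved that $N^{1/6}s$ samples with uniformly random angles suffice on $\mathrm{SO}(3)$, up to logarithms. They also proposed low-coherence patterns with equispaced $\cos\theta$, where $\theta$ is the elevation. In experiments with random sparse signals, these patterns matched or slightly exceeded the phase transition of random sampling.

How far can this phase transition be moved if the pattern and the decoder are designed together? We show that, for very sparse signals on the sphere with unit-modulus coefficients, it can be moved to the limit set by Shannon's capacity formula.

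The reason lies in the geometry of the basis. The harmonic of degree $l$ and order $k$ is concentrated on the belt $\sin\theta\ge |k|/l$, and it is largest at the edges of this belt. Samples near the poles see only a small fraction of the coefficients. Once these are decoded and subtracted, the next zone of latitudes becomes quiet, and this is exactly where the next group of harmonics is largest. Decoding can therefore travel from the poles to the equator.

### 1.1 Related Works

Guarantees that hold for all sparse vectors were obtained on the sphere by Rauhut and Ward [2] and by Burq, Dyatlov, Ward and Zworski [3]. Later work treats coherence on regular grids [4] and sampling on subsets of $\mathrm{SO}(3)$ [5]. Our guarantees concern random signals and approximate recovery, so they do not supersede these results.

For complex signals and Gaussian matrices, the phase transition of basis pursuit is asymptotic to $m=s\log(N/s)$ samples as $s/N\to0$ [6]. For real Gaussian matrices, sufficiently sparse binary signals and large $\Gamma$, Reeves, Xu and Zadik [7] located the information-theoretic threshold at $2s\log(N/s)/\log(1+\Gamma)$. Their decoder is an exhaustive search. Takeuchi [8] analyzes message passing for Gaussian matrices at sublinear sparsity.

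Efficient decoders can approach information-theoretic limits when the variances of independent matrix entries, or the powers of the coefficients, may be designed. The known methods are power allocation [9, 10] and spatial coupling [11, 12]. Javanmard and Montanari [13] asked whether a sampling mechanism can do the same. Point samples on the circle weight all frequencies equally, so they used Gabor coefficients instead, and their evidence is numerical. Coupled matrices assembled from Fourier or Hadamard blocks were tested in [14]. We know of no earlier proof that plain point samples reach such a limit with an efficient decoder.

The idea of a decoding wave and the form of equation (4) below come from this literature. Our decoder is a relative of successive decoding [9] and stagewise matching pursuit [15]. Lemma 2 uses Maurey's empirical method in the manner of [16, 17].

### 1.2 Summary of Contributions

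All results concern the random model of Section 2.2, with both $s$ and $N/s$ large. The decoder knows the parameters of the model.

- In Section 4 we show that the latitude profiles of the basis functions act as a spatial coupling. Theorem 2 gives a sufficient condition for recovery in terms of the elevation density.
- In Section 5.1 we construct, for unit-modulus coefficients and each fixed positive noise level, a density on the sphere that attains the lower bound of Section 3. As the noise grows, it tends to the uniform law of $\cos\theta$, which underlies the design in [1]. As the noise vanishes, it tends to the uniform law of $\sin\theta$.
- In Section 5.2 we treat uniformly random angles on both domains. For unit-modulus coefficients they lose at most a factor $\pi^2/2$. Without noise they allow any positive constant in front of $s\log(N/s)$, for every amplitude law in the model.

### 1.3 Notation

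Logarithms are natural. We write $\varepsilon=s/N$ and $L=\log(N/s)$. Unless stated otherwise, limits are taken as $\min(s,N/s)\to\infty$. Constants $c,C$ may depend on all fixed data, but not on $s$ or $N$.

## 2 Definitions and Background

### 2.1 Spherical Harmonics and Wigner D-functions

A point $t\in\mathrm{SO}(3)$ has Euler angles $(\theta,\phi,\chi)$, and we put $x=\cos\theta$. Let $\nu$ be the invariant probability measure, under which $x$ has law $dx/2$. For $q=(l,k,n)$ with $0\le l<B$ and $|k|,|n|\le l$, define
$$\psi_q(t)=y_q(x)\,\mathrm e^{-\mathrm i(k\phi+n\chi)},\qquad y_q=\sqrt{2l+1}\;\mathrm d_l^{k,n},$$
where $\mathrm d_l^{k,n}$ is the Wigner d-function. On $\mathbb S^2$ we keep only $n=0$. This gives the spherical harmonics, up to scaling, signs and ordering.

The $\psi_q$ are orthonormal in $L^2(\nu)$. Their number is $N=B^2$ on $\mathbb S^2$ and $N=B(4B^2-1)/3$ on $\mathrm{SO}(3)$. Each matrix $(\mathrm d_l^{k,n})_{k,n}$ is orthogonal, so
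$$\sum_q|\psi_q(t)|^2=N\quad\text{for every }t.\tag{1}$$

### 2.2 Random Sparse Signals and Sampling Patterns

Fix a random amplitude $\xi>0$ with $\mathbb E\xi^2=1$ and a noise level $\sigma\ge0$. The coefficients $g_q$ are independent. Each is zero with probability $1-\varepsilon$. Otherwise it has modulus distributed as $\xi$ and an independent uniform phase. We observe
$$Y_j=f(t_j)+\sigma\sqrt s\,\zeta_j,\qquad f=\sum_qg_q\psi_q,\qquad j=1,\dots,m,$$
where the $\zeta_j$ are independent standard complex Gaussians. The signal, the noise and the pattern $(t_j)$ are independent. By (1), $\mathbb E|f(t)|^2=s$ at every point. For $\sigma>0$, the signal-to-noise ratio is thus $\Gamma=\sigma^{-2}$, and we put
$$\mathsf C=\log(1+\sigma^{-2}).$$

**Definition 1.** A *sampling density* is a probability density $p(x)$ with respect to $dx/2$ that is continuous and positive on a set $G$ obtained by removing finitely many points from $(-1,1)$. Put $dP=p\,d\nu$. A *$p$-pattern* consists of independent points $t_1,\dots,t_m$ whose laws average to $P$.

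Independent draws from $P$ are one example. Another draws one point from each of $m$ latitude zones of equal $P$-measure. For $p\equiv1$, this is a jittered version of the equispaced elevations of [1], with random azimuths.

**Definition 2.** A rate $\beta>0$ is *achievable with $p$* if for every $\delta>0$ there are a constant $C$ and a decoder with the following property. For $C\le s\le N/C$ and every $p$-pattern of $m=\lceil\beta sL\rceil$ points, the decoder uses at most $CmN$ operations and returns $\hat g$ with
$$\mathbb P\big(\|\hat g-g\|_2^2>\delta s\big)\le\delta.\tag{2}$$

The sensing matrix is given to the decoder, and evaluating a fixed function, independent of $s$ and $N$, counts as one operation. By averaging, (2) also holds for some fixed realization of the pattern.

## 3 A Lower Bound for All Sampling Patterns

Our benchmark is a standard consequence of Fano's inequality; compare [7]. We include the proof for completeness.

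**Theorem 1.** *Let $\xi\equiv1$, $\sigma>0$ and $0<\delta\le1/4$. On either domain, if some pattern and some decoder satisfy (2), then*
$$m\ge(1-9\delta-o(1))\,\frac{sL}{\mathsf C}.$$

*Proof.* Given the points, each sample has signal power $s$ and noise power $\sigma^2s$. The mutual information between $g$ and the data is therefore at most $m\mathsf C$.

Let $I=\operatorname{supp}g$. Let $\hat I=\{q:|\hat g_q|>1/2\}$, replaced by the empty set if it has more than $3s$ elements. If $|I|\le2s$ and $\|\hat g-g\|_2^2\le\delta s$, then $|I\triangle\hat I|\le4\delta s$. In all cases $|I\triangle\hat I|\le|I|+3s$. Hence $\mathbb E|I\triangle\hat I|\le(9\delta+o(1))s$.

Apply Fano's inequality to each coordinate and use the concavity of the binary entropy $h_2$. The entropy of $I$ given the data is at most
$$Nh_2\big((9\delta+o(1))\varepsilon\big)=(9\delta+o(1))sL.$$
The entropy of $I$ is $Nh_2(\varepsilon)\ge sL$. The difference is at most $m\mathsf C$. ∎

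The proof applies to every sensing matrix whose rows have norm at most $\sqrt N$. A pattern that attains this bound is therefore optimal among all such matrices.

## 4 Sparse Recovery Guarantees from Latitude Profiles

### 4.1 Latitude Profiles of the Basis Functions

Which samples see which coefficients? Define the *type* of $q$ by $\tau_q=(k,n)/\sqrt{l(l+1)}$, with $\tau_q=0$ for $l=0$. Types lie in $\mathcal T=(-1,1)^2$ for $\mathrm{SO}(3)$ and in $\mathcal T=(-1,1)\times\{0\}$ for $\mathbb S^2$. Their empirical law converges weakly to the uniform probability measure $\mu$ on $\mathcal T$.

For $\tau=(a,b)$, put $\rho=\sqrt{(1-a^2)(1-b^2)}$, $x_\pm=ab\pm\rho$, and
$$Q_\tau(x)=1-x^2-a^2-b^2+2abx=(x_+-x)(x-x_-).$$
The *profile* of $\tau$ is $W_\tau=\frac2\pi Q_\tau^{-1/2}$ on $(x_-,x_+)$ and zero elsewhere. Thus $W_\tau\,dx/2$ is the law of $ab+\rho\cos\omega$ with $\omega$ uniform on $(0,\pi)$.

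**Lemma 1.**

1. *$Q_{\tau_q}(x)\,y_q(x)^2\le8$ for all $q$ and $x$.*
2. *As $l\to\infty$, $\int hy_q^2\,d\nu-\int hW_{\tau_q}\,d\nu\to0$, uniformly in $k,n$ and in $h$ from any compact subset of $C[-1,1]$.*
3. *For $|x|<1$, $W_\tau(x)\mu(d\tau)$ is a probability measure on $\mathcal T$. For $u\ge0$, it gives mass at most $u$ to $\{\tau:Q_\tau(x)\le u^2(1-x^2)\}$.*
4. *For measurable $h:\mathcal T\to[0,1]$, the function $x\mapsto\int h(\tau)W_\tau(x)\,d\mu$ is continuous on $(-1,1)$. If $h$ is Lipschitz, it is the pointwise limit there of $N^{-1}\sum_qh(\tau_q)y_q^2$.*

The first two parts are classical in nature; see [18] for sharper bounds and [19] for the method of varying recurrence coefficients. Appendix A contains a proof.

### 4.2 Successive Thresholding

For measurable $e:\mathcal T\to[0,1]$, define
$$v_e(x)=\sigma^2+\int e(\tau)W_\tau(x)\,d\mu(\tau),\qquad S_e(\tau)=\int_{\{Q_\tau>0\}}\frac{W_\tau}{v_e}\,dP\in(0,\infty].\tag{3}$$

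Informally, $e(\tau)$ is the fraction of energy not yet decoded in type $\tau$, and $sv_e$ is the residual power at each latitude. A correlation weighted by $1/v_e$ estimates a coefficient with variance $1/(\beta LS_e)$. A coefficient of modulus $\xi$ then stands out from all but $o(s)$ of the zero coefficients if $\beta\xi^2S_e>1$. Decoding should therefore stall only at a solution of
$$e(\tau)=\mathbb E\big[\xi^2\,\mathbf 1\{\beta\xi^2S_e(\tau)\le1\}\big]\qquad\text{for all }\tau\in\mathcal T.\tag{4}$$
The next theorem makes this precise.

**Theorem 2.** *On either domain, if every measurable solution of (4) vanishes $\mu$-almost everywhere, then $\beta$ is achievable with $p$.*

The proof is in Appendix B. To describe the decoder, call a smooth nonnegative function $F$ with compact support in
$$\Omega=\{(\tau,x)\in\mathcal T\times G:Q_\tau(x)>0\}$$
a *mask*, and put $\psi_q^F=F(\tau_q,x)\psi_q$. Masks enter only the computation and do not alter the measurements.

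**Algorithm 1 (one pass).** The input is an estimate $\hat g$, initially zero. The parameters are masks $F,F_0,F_1$, a threshold function $\Theta$, a cutoff $\kappa'$ with values in $[0,1]$, and a level $K$. Let $T$ be the nearest-point projection onto the disc $|z|\le K\sqrt s$, and put $M(\tau)=\int F(\tau,x)W_\tau\,dP$. Compute
$$\begin{aligned}
\hat R_j&=Y_j-\sum_q\hat g_q\psi_q^{F_0}(t_j),\\
\hat Z_q&=M(\tau_q)\hat g_q+\frac1m\sum_jT(\hat R_j)\,\overline{\psi_q^F(t_j)},\\
\tilde g_q&=\frac1m\sum_j\frac{Y_j\,\overline{\psi_q^{F_1}(t_j)}}{p(x_j)},\\
\hat g'_q&=\mathbf 1\{|\hat Z_q|>\Theta(\tau_q)\}\;\kappa'(\tau_q,|\tilde g_q|)\,\tilde g_q.
\end{aligned}$$
The output is $\hat g'$.

The statistic $\hat Z_q$ selects the support, and $\tilde g_q$ supplies the values. A pass costs $O(mN)$ operations. The parameters vary from pass to pass, but neither they nor the number of passes depend on $s$ or $N$.

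**Remark 1.** For $p\equiv1$ and $\xi\equiv1$, we have $S_e\ge1/(1+\sigma^2)$, with equality when $e\equiv1$. The hypothesis of Theorem 2 therefore holds exactly when $\beta>1+\sigma^2$. With equidistributed $\cos\theta$, no type is initially easier than any other, so a wave has nowhere to start.

## 5 Sampling Pattern Design

### 5.1 The Capacity-Achieving Elevation Density on the Sphere

We seek a density for which every position of the decoding front is equally favorable. For $\sigma>0$, define
$$H(z)=\frac{(1-\mathrm e^{-2z})^{-1/2}}{\frac\pi2\sigma^2+\arccos\mathrm e^{-z}},\qquad z>0.$$

This function is completely monotone. Indeed, its numerator is a series in $\mathrm e^{-2z}$ with positive coefficients. Its denominator is positive and has a completely monotone derivative, so the reciprocal of the denominator is completely monotone. Products preserve this property [20]. Moreover, $H$ is integrable and unbounded near zero.

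We use the following known fact [21, Theorem 4.1]: *if $H$ is completely monotone on $(0,\infty)$, and integrable and unbounded near zero, then there is a locally integrable, completely monotone function $\ell$ with*
$$\int_0^zH(z-z')\,\ell(z')\,dz'=1\qquad(z>0).\tag{5}$$
In particular, $\ell$ is positive and continuous. The Laplace transforms satisfy $\widehat\ell(\lambda)=1/(\lambda\widehat H(\lambda))$. Substituting $\mathrm e^{-z}=\cos\omega$ gives
$$\widehat H(j+1)=\int_0^{\pi/2}\frac{\cos^j\omega}{\frac\pi2\sigma^2+\omega}\,d\omega,\qquad\text{so}\qquad\widehat H(1)=\mathsf C.\tag{6}$$

Define
$$p_\sigma(\cos\theta)=\mathsf C\;\ell(-\log\sin\theta)\,|\cot\theta|.$$
Under $p_\sigma\,d\nu$, the variable $u=\sin\theta$ has density $\mathsf C\,\ell(-\log u)$ on $(0,1)$. Its total mass is $\mathsf C\,\widehat\ell(1)=1$. Thus $p_\sigma$ is a sampling density, with $G=(-1,1)\setminus\{0\}$.

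**Theorem 3.** *On $\mathbb S^2$, let $\xi\equiv1$ and $\sigma>0$. Every rate*
$$\beta>\frac1{\log(1+\sigma^{-2})}$$
*is achievable with $p_\sigma$. At any rate below this threshold, no pattern and no decoder satisfy (2) once $\delta$ is small and $s,N/s$ are large.*

*Proof.* The second statement is Theorem 1. For the first, suppose that a solution $e$ of (4) is nonzero on a set of positive measure. Since $\xi\equiv1$, it is the indicator of $\{\beta S_e\le1\}$. Let $a_0<1$ be the essential infimum of $|a|$ on this set.

On the sphere, $W_\tau=\frac2\pi(u^2-a^2)^{-1/2}$ for $u>|a|$. Hence, for $u>a_0$,
$$v_e\le\sigma^2+\frac2\pi\int_{a_0}^u\frac{da}{\sqrt{u^2-a^2}}=\sigma^2+\frac2\pi\arccos\frac{a_0}u.$$
Choose types with $e=1$ and $|a|\to a_0$. Fatou's lemma yields
$$\frac1\beta\ge\mathsf C\int_{a_0}^1\frac{\ell(-\log u)\,du}{\sqrt{u^2-a_0^2}\,\big(\frac\pi2\sigma^2+\arccos(a_0/u)\big)}.$$

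If $a_0>0$, the substitution $u=\mathrm e^{-z'}$ turns the integral into (5) with $z=-\log a_0$, so it equals one. If $a_0=0$, the integral is $H(\infty)\widehat\ell(0+)$. This also equals one, because $\lambda\widehat H(\lambda)\to H(\infty)>0$ as $\lambda\to0$.

In both cases $\beta\le1/\mathsf C$. For larger $\beta$, no such solution exists and Theorem 2 applies. ∎

**Remark 2.** The pattern has the explicit moments
$$\mathbb E\sin^j\theta=\frac{\mathsf C}{(j+1)\widehat H(j+1)}.$$
By (6) and the Wallis integrals, these tend to $\int_0^{\pi/2}\sin^{j+1}\omega\,d\omega$ as $\sigma\to\infty$, which are the moments for uniform $\cos\theta$. As $\sigma\to0$, they tend to $1/(j+1)$, which are the moments for uniform $\sin\theta$.

### 5.2 Uniform Elevations on the Sphere and the Rotation Group

We now consider the random pattern of [1, Theorem 3] and [2], in which $\theta$ itself is uniform. Its density is $p_*(x)=\frac2\pi(1-x^2)^{-1/2}$.

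**Theorem 4.** *The following hold on both $\mathbb S^2$ and $\mathrm{SO}(3)$.*

1. *If $\xi\equiv1$ and $\sigma>0$, every rate $\beta>\dfrac{\pi^2}{2\log(1+\pi\sigma^{-2})}$ is achievable with $p_*$.*
2. *If $\sigma=0$, then for every amplitude $\xi>0$ with $\mathbb E\xi^2=1$, every rate $\beta>0$ is achievable with $p_*$.*

*Proof.* The profile of $\tau$ occupies an interval $(\theta_-,\theta_+)$ of elevations, where
$$\theta_-=\arccos x_+=|\arccos a-\arccos b|.$$
Under $\mu$, the variable $\arccos a$ is independent of $b$ and has density at most $1/2$. Hence $\theta_-$ has density at most one.

Suppose that a solution $e$ of (4) is positive on a set of positive measure. Let $\theta_0$ be the essential infimum of $\theta_-$ on that set, and put $x_0=\cos\theta_0$. For $h>0$, the set
$$A_h=\{\tau:e(\tau)>0,\ \theta_0\le\theta_-(\tau)<\theta_0+h\}$$
has positive measure.

For $-1<x<x_0$, almost every type contributing to $v_e(x)$ satisfies $Q_\tau(x)\le2(x_0-x)$. Lemma 1(3) gives
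$$v_e(x)\le\sigma^2+\sqrt{\frac{2(x_0-x)}{1-x^2}},\qquad\text{and so}\qquad\frac{p_*(x)}{v_e(x)}\ge\frac{2/\pi}{\sigma^2+\sqrt{2(x_0-x)}}.$$
If $\tau\in A_h$ and $x=ab+\rho\cos\omega$ with $0<\omega<\pi$, then $0<x_0-x\le h+\omega^2/2$. Therefore
$$S_e(\tau)\ge\Sigma(h):=\frac2{\pi^2}\int_0^\pi\frac{d\omega}{\sigma^2+\sqrt{2h+\omega^2}}\qquad(\tau\in A_h).\tag{7}$$

In case 1, $\beta S_e\le1$ on $A_h$. Letting $h\to0$ in (7) gives $2\beta\log(1+\pi\sigma^{-2})\le\pi^2$, contrary to the choice of $\beta$.

In case 2, $\Sigma(h)\to\infty$ as $h\to0$. Equation (4) gives
$$\beta\int_{A_h}eS_e\,d\mu\le\mu(A_h)\,\mathbb P\big(\beta\xi^2\Sigma(h)\le1\big),\tag{8}$$
and the probability on the right tends to zero.

To bound the left side from below, let $O$ be the union of the intervals $(\theta_-,\theta_+)$ over $\tau\in A_h$, and put $O_h=O\cap(0,\theta_0+h)$. Since $e(\tau)>0$ forces $S_e(\tau)<\infty$, we have $v_e>0$ almost everywhere on each of these intervals. Countably many of them cover $O$, so the same holds on $O$. At elevations below $\theta_0+h$, only types in $A_h$ contribute to $v_e$. By Tonelli's theorem,
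$$\int_{A_h}eS_e\,d\mu\ge\int_{O_h}\frac{\int_{A_h}eW_\tau\,d\mu}{v_e}\,\frac{d\theta}\pi=\frac{|O_h|}\pi.$$

For $\tau\in A_h$, the point $\theta_-(\tau)$ either lies in $O_h$ or is one of the countably many left endpoints of components of $O$. The density bound for $\theta_-$ thus gives $\mu(A_h)\le|O_h|$. This contradicts (8) for small $h$.

In both cases, Theorem 2 completes the proof. ∎

Part 2 includes complex Gaussian coefficients. In the coordinates $(m/N,s/m)$ of the phase diagrams in [1], the rate $\beta$ corresponds to $s/m\sim1/(\beta\log(N/m))$ as $m/N\to0$. At any fixed error tolerance, the recoverable sparsity therefore exceeds the Gaussian basis pursuit curve of [6] by an arbitrarily large factor near the left edge of the diagram.

## 6 Conclusion and Future Works

Does the restriction to point samples cost anything? For very sparse random signals on the sphere with unit-modulus coefficients, it does not. A suitable elevation density attains the limit for all matrices with the same row norms, and it does so with an efficient decoder.

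The results are asymptotic. We have not estimated the constant $C$ in Definition 2, and we claim no gain at the small dimensions simulated in [1]. On the rotation group, a factor of at most $\pi^2/2$ remains between Theorems 1 and 4. We also leave open whether $O(s)$ noiseless samples suffice for a stable and efficient decoder, and whether the patterns can be made explicit.

## Appendix A: Proof of Lemma 1

We use the differential equation, the three-term recurrence and the derivative formula for Wigner d-functions [22, Chapter 4].

**Part 1.** The case $l=0$ is clear. Otherwise put $\lambda=l(l+1)$, $y=y_q$ and $Q=Q_{\tau_q}$. The differential equation reads
$$(1-x^2)\big((1-x^2)y'\big)'+\lambda Qy=0.$$
Hence $E=\lambda^{-1}((1-x^2)y')^2+Qy^2$ satisfies $E'=Q'y^2$. Near $-1$, the function $y$ is $(1+x)^{|k+n|/2}$ times a smooth function, and $Q(-1)=-(k+n)^2/\lambda$. It follows that $E(x)\to0$ as $x\to-1$. Since $|Q'|\le4$ and $\int y^2dx=2$, we obtain $Qy^2\le E\le8$.

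**Part 2.** For fixed $k,n$,
$$xy_l=\alpha_{l+1}y_{l+1}+\frac{kn}{l(l+1)}y_l+\alpha_ly_{l-1},\qquad\alpha_l=\frac{\sqrt{(l^2-k^2)_+(l^2-n^2)_+}}{l\sqrt{4l^2-1}}.$$
Thus $\int x^jy_q^2\,d\nu$ is a sum, over closed walks of length $j$ starting at $l$, of products of these coefficients. Within distance $j$ of $l$, the coefficients equal $\rho/2+o(1)$ and $ab+o(1)$, uniformly in $k,n$. The moment therefore differs by $o(1)$ from the mean of $(ab+\rho\cos\omega)^j$. Polynomial approximation proves the claim.

**Part 3.** Substitute $a=bx+w\sqrt{1-x^2}$. Then $Q_\tau(x)/(1-x^2)=1-b^2-w^2$, and $b^2+w^2<1$ implies $|a|,|b|<1$. The measure becomes
$$\frac{db\,dw}{2\pi\sqrt{1-b^2-w^2}}\quad\text{for }\mathrm{SO}(3),\qquad\frac{dw}{\pi\sqrt{1-w^2}}\quad\text{for }\mathbb S^2.$$
These are the uniform laws on a hemisphere and a half circle, with height $\sqrt{Q_\tau(x)/(1-x^2)}$. For $u\le1$, the height is at most $u$ with probability $u$ and $\frac2\pi\arcsin u\le u$, respectively.

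**Part 4.** By Fatou's lemma, $\int hW_\tau\,d\mu$ and $\int(1-h)W_\tau\,d\mu$ are lower semicontinuous in $x$. Their sum is one, so both are continuous. For Lipschitz $h$, part 2 and the equidistribution of types give the claimed convergence in the weak sense. It remains to prove equicontinuity in $\theta$.

Fix $l\ge1$ and $n$. The unit vector $\mathbf d(\theta)=(\mathrm d_l^{k,n}(\cos\theta))_k$ satisfies $\mathbf d'=\mathbf J\mathbf d$. Here $\mathbf J$ is antisymmetric and tridiagonal, with entries of modulus at most $\frac12\sqrt{l(l+1)}$. Let $\mathbf D$ be the diagonal matrix with entries $h(\tau_{l,k,n})$. Then
$$|(\mathbf d^{\mathsf T}\mathbf D\mathbf d)'|\le\|\mathbf D\mathbf J-\mathbf J\mathbf D\|\le\operatorname{Lip}(h).$$
The function $N^{-1}\sum_qh(\tau_q)y_q^2$ is a convex combination of these quadratic forms and a constant. It therefore has the same Lipschitz bound. ∎

## Appendix B: Proof of Theorem 2

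Each pass reuses the same samples, so its input depends on them. We compare the pass with an ideal one whose input depends only on the signal, and we control the difference uniformly over all small input errors. Throughout, $m=\lceil\beta sL\rceil$, and all estimates are uniform over $p$-patterns.

### B.1 Masks and a Uniform Sampling Inequality

Every mask $F$ satisfies
$$\|\psi_q^F\|_\infty\le C_F,\qquad\Big\|\sum_qc_q\psi_q^F\Big\|_{L^2(P)}\le C_F\|c\|_2.\tag{9}$$
The first bound follows from Lemma 1(1). For the second, expand $F=\sum_j\widehat F_j(\tau)\mathrm e^{\mathrm i\pi jx}$ with $\sum_j\|\widehat F_j\|_\infty<\infty$. Then use orthonormality and the boundedness of $p$ on the support of $F$. By duality,
$$\sum_q\Big|\int h\,\overline{\psi_q^F}\,dP\Big|^2\le C_F^2\|h\|_{L^2(P)}^2.\tag{10}$$

For a mask $F\le1$, put $\Delta_F=N^{-1}\sum_q|\psi_q-\psi_q^F|^2$, which is at most one by (1). Call $F$ a *$\gamma$-mask* if
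$$\limsup\int\Delta_F\,d(\nu+P)\le\gamma.$$
Such masks exist for every $\gamma>0$. Indeed, Lemma 1(2) gives $\limsup\int\Delta_F\,d\nu\le1-\iint FW_\tau\,d\nu\,d\mu$, which tends to zero as $F$ increases to one on $\Omega$. For the integral against $P$, use $\int\Delta_F\,dP\le A\int\Delta_F\,d\nu+P(p>A)$ with $A$ large.

Define the norm
$$\|c\|_*=\max\big(\|c\|_1/s,\ \|c\|_2/\sqrt s\big).$$

**Lemma 2.** *For each mask $F$ there is a constant $C$ such that, with probability tending to one,*
$$\bigg(\frac1m\sum_j\Big|\sum_qc_q\psi_q^F(t_j)\Big|^{4/3}\bigg)^{3/4}\le C\sqrt s\,\|c\|_*\qquad\text{for all }c\in\mathbb C^N.$$

*Proof.* Let $\|c\|_*\le1$ and $f_c=\sum_qc_q\psi_q^F$, so that $|f_c|\le C_Fs$. Fix a dyadic level $A$ with $A_0\le A\le C_F\sqrt s$, where $A_0\ge2$ is a large constant. Put
$$I=\{j:|f_c(t_j)|>A\sqrt s\},\qquad J=\lceil sA^{-7/4}\rceil.$$
For large $s$ we have $J\le2sA^{-7/4}\le N$.

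The function $f_c$ is a convex combination of zero and the $4N$ functions $\pm2s\psi_q^F$, $\pm2\mathrm is\psi_q^F$. Let $h$ be the average of $J$ independent draws from this combination. By Hoeffding's inequality, for each $t$,
$$\mathbb P_h\big(|h(t)-f_c(t)|>A\sqrt s/4\big)\le4\exp(-A^{1/4}/C)\le A^{-2}.$$
By Markov's inequality, some $h$ satisfies $|h-f_c|\le A\sqrt s/4$ both at half or more of the samples in $I$ and outside a set of $P$-measure at most $3A^{-2}$. The set $E_h=\{|h|>A\sqrt s/2\}$ then contains at least $|I|/2$ samples. By (9) and Chebyshev's inequality, $P(E_h)\le C_1A^{-2}$.

Over all $c$, the number of possible functions $h$ is at most
$$\binom{4N+J}J\le(5\mathrm eN/J)^J\le\exp(C_2mA^{-3/2}).$$
For a fixed set $E$, independence gives $\mathbb E\exp(\#\{j:t_j\in E\})\le\exp(2mP(E))$. Take a union bound over the $h$ with $P(E_h)\le C_1A^{-2}$. Except with probability $\exp(-mA^{-3/2})$, it gives
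$$|I|\le2(2C_1+C_2+1)\,mA^{-3/2}\qquad\text{for all }\|c\|_*\le1.$$
There are $O(\log s)$ levels, and $mA^{-3/2}\ge s^{1/4}/C$ at each of them. The bound therefore holds at all levels with probability tending to one. Summing $A^{4/3-3/2}$ over dyadic $A$ finishes the proof. ∎

### B.2 The Ideal Residual

A *target* is a Lipschitz function $\kappa:\mathcal T\times[0,\infty)\to[0,1]$ with compact support in $\mathcal T\times(0,\infty)$. It specifies the part of the signal to be decoded:
$$g_q^\kappa=\kappa(\tau_q,|g_q|)\,g_q,\qquad e_\kappa(\tau)=\mathbb E\big[\xi^2(1-\kappa(\tau,\xi))^2\big].$$
Put
$$r_q=g_q-g_q^\kappa,\qquad r=\sum_qr_q\psi_q,\qquad R=r(t)+\sigma\sqrt s\,\zeta,\qquad v=v_{e_\kappa},$$
with $\zeta$ an independent standard complex Gaussian. Let $V(x)$ be the mean of $|R|^2/s$ over $\phi$, $\chi$ and $\zeta$. It depends on $g$. Recall that $T$ clips at level $K\sqrt s$.

**Lemma 3.** *For every target,*
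$$\mathbb E\int|V-v|\,dP\to0,\qquad\lim_{K\to\infty}\limsup\frac1s\,\mathbb E\int|R-T(R)|^2\,dP=0.$$

*Proof.* The $r_q$ are independent and centered, with variances $\varepsilon e_\kappa(\tau_q)$. Since $e_\kappa$ is Lipschitz, Lemma 1(4) shows that $\mathbb EV\to v$ boundedly.

Fix $\gamma>0$, a $\gamma$-mask $F$, and $w_0$ with $\mathbb E[\xi^2\mathbf 1\{\xi>w_0\}]\le\gamma$. Put
$$r'=\sum_qr_q\mathbf 1\{|g_q|\le w_0\}\psi_q^F.$$
Then $\mathbb E\int|r-r'|^2dP\le(2\gamma+o(1))s$. The terms of $r'(t)$ are independent, centered and bounded, and each is nonzero with probability at most $\varepsilon$. The partial sum over an index set $I$ therefore satisfies
$$\mathbb E|r'_I(t)|^4\le C(\varepsilon|I|+\varepsilon^2|I|^2).\tag{11}$$

By Parseval's identity, the mean of $|r'|^2$ over $\phi,\chi$ is a sum of independent terms, one for each pair $(k,n)$. Each term involves at most $B$ indices. By (11), the sum has variance at most $C(s+\varepsilon^2NB)=o(s^2)$. By the Cauchy–Schwarz inequality, replacing $r'$ by $r$ changes $V$ by $O(\sqrt\gamma)$ in mean, with an absolute constant. Letting $\gamma\to0$ proves the first claim.

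For the second claim, the function $|z-T(z)|$ is 1-Lipschitz and at most $|z|^2/(K\sqrt s)$. Apply the latter bound to $r'+\sigma\sqrt s\,\zeta$, whose fourth moment is $O(s^2)$ by (11). Let $K\to\infty$ and then $\gamma\to0$. ∎

### B.3 One Pass of the Decoder

Call a target $\kappa$ *attainable* if, for every $\delta>0$, finitely many passes of Algorithm 1 with fixed parameters produce $\hat g$ with
$$\limsup\mathbb P(\|\hat g-g^\kappa\|_*>\delta)\le\delta.$$
Define
$$\mathcal U(e)=\{(\tau,w)\in\mathcal T\times(0,\infty):\beta w^2S_e(\tau)>1\}.$$
This set is open, because $S_e$ is lower semicontinuous by Fatou's lemma.

**Proposition 1.** *If $\kappa$ is attainable, then every target $\kappa'$ supported in $\mathcal U(e_\kappa)$ is attainable.*

*Proof.* Take masks increasing to $1/v$ on $\Omega$, which is possible because $v$ is continuous. The corresponding functions $M$ are continuous and increase to $S_{e_\kappa}$. By compactness, we can fix a mask $F$ with $Fv\le1$ and $\beta w^2M(\tau)>1$ on the support of $\kappa'$. Next fix $\eta>0$ so small that
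$$wM(\tau)>u(\tau)+6\eta\quad\text{on }\operatorname{supp}\kappa',\qquad\text{where }u=\sqrt{(M+3\eta)/\beta}.\tag{12}$$
We use the threshold $\Theta=u+3\eta$.

Write $M_q=M(\tau_q)$, $u_q=u(\tau_q)$ and $M'_q=\int F(\tau_q,x)y_q^2\,dP$. These are bounded, and Lemma 1(2) gives $M'_q-M_q\to0$ as $l\to\infty$. The ideal statistics are
$$R_j=r(t_j)+\sigma\sqrt s\,\zeta_j,\qquad Z_q=M_qg_q^\kappa+\frac1m\sum_jT(R_j)\overline{\psi_q^F(t_j)},\qquad z_q=\mathbb E[Z_q\mid g].$$

Fix $0<\gamma<1/2$. Call a random index set *small* if it has at most $\gamma s$ elements with probability at least $1-\gamma-o(1)$. We choose, in this order, the level $K$, the mask $F_0$, the accuracy of the input $\hat g$, and the mask $F_1$.

**Step 1: conditional means.** We have
$$z_q-M_qg_q=(M'_q-M_q)r_q+\sum_{q'\ne q}r_{q'}\int\psi_{q'}\overline{\psi_q^F}\,dP-\int\mathbb E_\zeta[R-T(R)]\,\overline{\psi_q^F}\,dP.$$
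Sum the squared modulus of each term over $q\in\operatorname{supp}g$ and take expectations.

The first term gives $o(s)$. The second is independent of $g_q$, and Bessel's inequality applied to $p\psi_q^F$ bounds its contribution by $C\varepsilon^2N=o(s)$. By (10) and Lemma 3, the third contributes an arbitrarily small multiple of $s$ when $K$ is large. We can therefore fix $K$ so that
$$\mathcal B_1=\{q\in\operatorname{supp}g:|z_q-M_qg_q|>\eta\}$$
is small.

By (10), we also have $\mathbb E\sum_q|z_q|^2=O(s)$. Hence the set
$$\Lambda=\operatorname{supp}g\cup\{q:|z_q|>\eta\},$$
which depends only on $g$, satisfies $\mathbb E|\Lambda|=O(s)$.

**Step 2: fluctuations.** Given $g$, the difference $Z_q-z_q$ is an average of $m$ independent centered variables bounded by $C\sqrt s$. Its variance is $O(s/m)=o(1)$, so
$$\mathcal B_2=\{q\in\operatorname{supp}g:|Z_q-z_q|>\eta\}$$
is small. We next show that
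$$\mathcal B_3=\{q:|Z_q-z_q|>u_q+\eta\}$$
is small, where $q$ now ranges over all $N$ indices.

Let $X=T(R)\overline{\psi_q^F(t)}$ with $t$ drawn from $P$. Since $F^2v\le F$,
$$\mathbb E[|X|^2\mid g]\le s\Big(M'_q+C_F^2\int|V-v|\,dP\Big).$$
By Lemma 3, on an event for $g$ of probability $1-o(1)$, this is at most $s(M_q+\eta)$ for all $q$ of degree above a fixed constant. Condition on such a $g$.

The function $D(t)=\mathbb E_\zeta[T(R)^2]/s$ is bounded by $K^2$, and
$$\mathbb E[X^2\mid g]=s\int D\,|\psi_q^F|^2\,\mathrm e^{2\mathrm i(k\phi+n\chi)}\,dP.$$
The factor $|\psi_q^F|^2$ is bounded and depends only on $x$. Parseval's identity for $D$ in $\phi,\chi$ therefore shows that this expression exceeds $\eta s$ in modulus for only $O(1)$ pairs $(k,n)$. Call the corresponding $O(B)$ indices exceptional.

For $|\alpha|=1$, we have $2(\operatorname{Re}\alpha X)^2=|X|^2+\operatorname{Re}(\alpha^2X^2)$. For a non-exceptional index of large degree, Bernstein's inequality gives
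$$\mathbb P\big(\operatorname{Re}\alpha(Z_q-z_q)>u_q\mid g\big)\le\exp\Big(-\frac{mu_q^2}{s(M_q+2\eta)+C\sqrt s}\Big)\le\varepsilon^{1+c}.$$
The last step uses $mu_q^2\ge sL(M_q+3\eta)$. For an exceptional index, the denominator is at most $2s(M_q+\eta)+C\sqrt s$, and the probability is at most $\varepsilon^{1/2}$.

Since $u_q$ is bounded, a fixed finite set of directions $\alpha$ suffices to detect $|Z_q-z_q|>u_q+\eta$. Using $B\le\sqrt N$, we obtain
$$\mathbb E[|\mathcal B_3|\mid g]=O\big(N\varepsilon^{1+c}+B\sqrt\varepsilon+1\big)=o(s).$$

**Step 3: errors from earlier passes.** Put $d_j=T(\hat R_j)-T(R_j)$. Then $|d_j|\le2K\sqrt s$ and
$$|d_j|\le\Big|\sum_qg_q^\kappa(\psi_q-\psi_q^{F_0})(t_j)\Big|+\Big|\sum_q(g_q^\kappa-\hat g_q)\psi_q^{F_0}(t_j)\Big|.$$
Let $\gamma_0>0$, and take $F_0$ to be a $\gamma_0^4$-mask. The average over $j$ of the first term has expectation at most $(\gamma_0^2+o(1))\sqrt s$. By Lemma 2, with probability $1-o(1)$ the average of the second is at most $C(F_0)\sqrt s\,\|\hat g-g^\kappa\|_*$, however $\hat g$ depends on the samples.

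Since $\kappa$ is attainable, we can choose the earlier passes so that, with probability at least $1-2\gamma_0-o(1)$,
$$\frac1m\sum_j|d_j|\le2\gamma_0\sqrt s,\qquad\|\hat g-g^\kappa\|_*\le\gamma_0.$$
On this event, $(m^{-1}\sum_j|d_j|^4)^{1/4}\le2(K^3\gamma_0)^{1/4}\sqrt s$.

A vector with entries of modulus one on a set $I$ of at most $s$ indices, and zero elsewhere, has $\|\cdot\|_*$-norm at most one. Hölder's inequality and Lemma 2 for $F$ therefore give, for all such $I$,
$$\sum_{q\in I}|\hat Z_q-Z_q|\le C\big(\gamma_0+(K^3\gamma_0)^{1/4}\big)s,$$
with $C$ independent of $F_0$ and $\gamma_0$. Choose $\gamma_0\le\gamma/2$ so that the right side is less than $\eta\gamma s$. Then
$$\mathcal B_4=\{q:|\hat Z_q-Z_q|>\eta\}$$
is small.

**Step 4: the values.** Take $F_1$ to be a $\gamma^2$-mask. We have $\mathbb E[\tilde g_q\mid g]=\langle f,\psi_q^{F_1}\rangle_\nu$. Since $g$ has covariance $\varepsilon$ times the identity, Bessel's inequality gives
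$$\mathbb E\sum_q\big|\mathbb E[\tilde g_q\mid g]-g_q\big|^2\le s\int\Delta_{F_1}\,d\nu\le(\gamma^2+o(1))s.$$
With probability tending to one, $\|g\|_2^2\le2s$ and $|\operatorname{supp}g|\le2s$. On this event, the conditional variance of each $\tilde g_q$ is at most $C(\|g\|_2^2+\sigma^2s)/m=o(1)$. Since $\Lambda$ depends only on $g$ and $\mathbb E|\Lambda|=O(s)$, Markov's inequality yields
$$\sum_{q\in\Lambda}|\tilde g_q-g_q|^2\le\gamma s\tag{13}$$
with probability at least $1-\gamma-o(1)$.

**Step 5: conclusion.** Let $q$ lie outside $\mathcal B_1\cup\dots\cup\mathcal B_4$.

- If $q\notin\Lambda$, then $|\hat Z_q|\le u_q+3\eta$, so $\hat g'_q=0=g_q^{\kappa'}$.
- If $g_q^{\kappa'}\ne0$, then $|\hat Z_q|\ge M_q|g_q|-3\eta>u_q+3\eta$ by (12), so $q$ passes the test.

For such $q$ in $\Lambda$, it follows that
$$|\hat g'_q-g_q^{\kappa'}|\le|\Phi_q(\tilde g_q)-\Phi_q(g_q)|,\qquad\Phi_q(z)=\kappa'(\tau_q,|z|)z.$$
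The maps $\Phi_q$ are bounded, Lipschitz and zero near the origin, uniformly in $q$. The right side is thus at most $C|\tilde g_q-g_q|$ on $\operatorname{supp}g$, and at most $C|\tilde g_q|^2$ on the rest of $\Lambda$. Each index in one of the four small sets contributes an error of at most $C$.

By (13) and the Cauchy–Schwarz inequality, with probability at least $1-5\gamma-o(1)$,
$$\|\hat g'-g^{\kappa'}\|_1\le C\sqrt\gamma\,s,$$
where $C$ depends only on $\kappa'$. Both vectors have bounded entries, so a bound of the same form holds for the squared $\ell_2$-norm. Since $\gamma$ is arbitrary, $\kappa'$ is attainable. ∎

### B.4 Completion of the Proof

Put $\mathcal U_0=\emptyset$ and define
$$e_i(\tau)=\mathbb E\big[\xi^2\mathbf 1\{(\tau,\xi)\notin\mathcal U_i\}\big],\qquad\mathcal U_{i+1}=\mathcal U(e_i).$$
By monotone convergence, if functions decrease pointwise to $e$, then their sets $\mathcal U(\cdot)$ increase to $\mathcal U(e)$. Hence the sets $\mathcal U_i$ increase, and the $e_i$ decrease to a solution of (4). The hypothesis gives $\int e_i\,d\mu\to0$.

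Every target supported in $\mathcal U_i$ is attainable, by induction on $i$. For $i=0$, the only such target is zero. For the inductive step, take targets $\kappa_j$ supported in $\mathcal U_i$ and increasing to its indicator. Then $e_{\kappa_j}$ decreases to $e_i$, so the open sets $\mathcal U(e_{\kappa_j})$ increase to $\mathcal U_{i+1}$. Every compact subset of $\mathcal U_{i+1}$ lies in one of them, and Proposition 1 applies.

There are therefore attainable targets with $\int e_\kappa\,d\mu$ arbitrarily small. Finally,
$$\frac1s\,\mathbb E\|g-g^\kappa\|_2^2=\frac1N\sum_qe_\kappa(\tau_q)\to\int e_\kappa\,d\mu.$$
Markov's inequality and the triangle inequality give (2). ∎
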